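# A Sharp Memory Threshold for State Evolution of AMP with Stationary Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** State evolution (SE) predicts the error of approximate message passing with side information (AMP-SI) when the signal and side information form i.i.d. pairs and the denoiser is Lipschitz. We determine how far this extends to a fixed stationary ergodic pair with finite second moments. We assume an i.i.d. Gaussian matrix, i.i.d. noise with positive finite second moment, a fixed number of iterations, and the exact conditional-mean denoiser at the noise levels given by SE. Memory is measured by the excess mutual information $J_n$ of a length-$n$ window. For every measurement rate and Gaussian noise variance, we construct a 1-dependent pair with an i.i.d. $\pm1$ signal and $J_n=O(\sqrt{n\log\log n})$ for which SE is wrong at the second iteration, with probability bounded away from zero. This order is optimal: if $J_n=o(\sqrt{n\log\log n})$ at every signal-to-noise ratio, SE holds with no Lipschitz assumption. For any given source and measurement rate, SE holds for all but countably many noise variances.

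## I. Introduction

Consider estimating $x\in\mathbb R^n$ from
$$y=Ax+w,$$
where $A$ is a known $m\times n$ matrix, $w$ is noise, and $m=\lceil\delta n\rceil$ for a fixed $\delta>0$. Approximate message passing (AMP) [4] reduces this task to a sequence of denoising problems.

**AMP with Side Information (AMP-SI):** Suppose the decoder also holds side information (SI) $\tilde x\in\mathbb R^n$. AMP-SI [1], [3] uses the denoiser
$$g_t(a)=\mathbb E[x\mid x+\lambda_{t,n}Z=a,\ \tilde x],\qquad Z\sim\mathcal N(0,I_n).$$
Defined by Bayes' formula, $g_t$ is smooth, and its Jacobian is the posterior covariance divided by $\lambda_{t,n}^2$. Starting from $x^0=0$ and $r^0=y$, the algorithm computes
$$s^t=x^t+A^Tr^t,\qquad x^{t+1}=g_t(s^t),\qquad r^{t+1}=y-Ax^{t+1}+\frac{\operatorname{div}g_t(s^t)}{m}\,r^t .$$

**State Evolution (SE):** An observation at signal-to-noise ratio (SNR) $\gamma$ means $x+\gamma^{-1/2}Z$. Let $M_n(\gamma)$ be the minimum mean squared error (MMSE) per entry given this observation and $\tilde x$. SE sets
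$$\lambda_{0,n}^2=\sigma^2+\frac{\mathbb E\|x\|^2}{\delta n},\qquad \lambda_{t+1,n}^2=\sigma^2+\frac{M_n(\lambda_{t,n}^{-2})}{\delta},\tag{1}$$
and predicts that $\|x^t-x\|^2/n$ is close to $\delta(\lambda_{t,n}^2-\sigma^2)$.

**Related Work:** SE for separable Lipschitz denoisers is due to Bayati and Montanari [5]. Liu, Rush and Baron [1] prove it for AMP-SI with i.i.d. pairs, using the non-separable theory of [6]. Ma et al. [3] expect an extension to arbitrary joint distributions.

The longer version [2] of [1] allows dependence but assumes that $g_t$ is Lipschitz uniformly in $n$. The coupling bounds of [8] also depend on a Lipschitz constant. Sliding-window denoisers for Markov priors are treated in [7], and discontinuous scalar denoisers in [9]. These results leave open the exact denoiser of a general stationary source, whose Lipschitz constant can grow with $n$.

Several ideas below are borrowed. Comparing bulk fluctuations with a boundary cost is the Imry–Ma argument [10], [11]. Rebeschini and van Handel [12] showed that conditioning can create a phase transition in a rapidly mixing model. Our construction uses the leftover hash argument [13] and Chaum's method of publishing a sum with one-time pads [14].

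**Contribution and Outline:** We give a 1-dependent counterexample to SE, and prove that no stationary ergodic counterexample has excess information of smaller order. Section II states the assumptions and results. Section III proves the counterexample, and Section IV proves the matching guarantee.

## II. Main Results

### A. Main Theorems

Throughout, the matrix, noise and source are independent and satisfy the following.

- **(A1)** The entries of $A$ are i.i.d. $\mathcal N(0,1/m)$.
- **(A2)** The entries of $w$ are i.i.d. copies of $W$, with $\sigma^2=\mathbb EW^2\in(0,\infty)$.
- **(A3)** $(x,\tilde x)$ consists of entries $1,\dots,n$ of a fixed stationary ergodic process $(X_i,\tilde X_i)_{i\in\mathbb Z}$ with finite second moments.

Let $M(\gamma)$ be the MMSE of $X_0$ given all of $\tilde X$ and an observation of all of $X$ at SNR $\gamma$. Then $M_n\ge M$, and $M_n\to M$ by martingale convergence. As an infimum of continuous nonincreasing functions, $M$ is nonincreasing and left-continuous.

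Define $\lambda_t$ by (1) with $M$ in place of $M_n$, and put $\gamma_t=\lambda_t^{-2}$. By induction, $\lambda_{t,n}\ge\lambda_t$ and $\lambda_{t,n}\to\lambda_t$. Indeed, for any small $\eta>0$ we eventually have $M(\gamma_t)\le M_n(\lambda_{t,n}^{-2})\le M_n(\gamma_t-\eta)$. So the SE prediction always has a limit.

**Definition II.1 (Excess information).** Let $I_n(\gamma)=I(x;x+\gamma^{-1/2}Z\mid\tilde x)$, in nats, and
$$J_n(\gamma)=I_n(\gamma)-n\lim_{N\to\infty}\frac{I_N(\gamma)}N=\frac n2\int_0^\gamma\big(M_n(u)-M(u)\big)\,du .\tag{2}$$

The second equality is the I-MMSE identity $I_n'=nM_n/2$ [15]. Without SI, $J_n$ is the mutual information between $n$ noisy samples and their noisy past.

Let $e(\gamma)$ be the MMSE of a uniform sign at SNR $\gamma$. For an i.i.d. uniform $\pm1$ signal without SI, AMP's limiting error after two iterations is
$$E_2=e\big([\sigma^2+e(\gamma_0)/\delta]^{-1}\big)>0.$$
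A process is *1-dependent* if its entries before any site are independent of its entries after that site.

**Theorem II.1.** *Fix $\delta,\sigma,\varepsilon>0$, and let $W\sim\mathcal N(0,\sigma^2)$. There is a stationary 1-dependent process, with $X_i$ i.i.d. uniform on $\{\pm1\}$ and $\tilde X_i\in[0,1]$, such that*
$$\sup_\gamma J_n(\gamma)=O\big(\sqrt{n\log\log n}\big)$$
*and*
$$\delta(\lambda_2^2-\sigma^2)\ge E_2-\varepsilon,\qquad\text{while}\qquad \liminf_{n\to\infty}\ \mathbb P\Big(\tfrac1n\|x^2-x\|^2\le\varepsilon\Big)>0 .$$

SE thus predicts that the SI has barely helped after two iterations, yet AMP-SI has a nonvanishing chance of recovering almost the whole signal. The source depends on $(\delta,\sigma,\varepsilon)$, and its SI entries are real numbers used at unlimited precision.

Call $\psi$ *PL(2)* if $|\psi(a)-\psi(b)|\le L(1+\|a\|+\|b\|)\|a-b\|$ for some $L$. We say that *SE holds at iteration $t$* if, in probability and for all PL(2) functions $\phi,\psi$,
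$$\frac1n\|x^t-x\|^2\to\delta(\lambda_t^2-\sigma^2),\qquad \frac1m\sum_i\phi(r_i^t,w_i)\to\mathbb E\,\phi\Big(W+\sqrt{\lambda_t^2-\sigma^2}\,Z_0,\,W\Big),$$
$$\frac1n\sum_i\psi(s_i^t,x_i,\tilde x_i)\to\mathbb E\,\psi(X_0+\lambda_tZ_0,X_0,\tilde X_0),$$
where $Z_0$ is an independent standard Gaussian.

**Theorem II.2.** *Assume (A1)–(A3).*

*(a) If $M$ is continuous at $\gamma_0,\dots,\gamma_{t-1}$, then SE holds at iteration $t$.*

*(b) For a given source and $\delta$, SE holds at every fixed iteration for all $\sigma$ outside a countable set.*

*(c) If $J_n(\gamma)=o(\sqrt{n\log\log n})$ for every $\gamma$, then $M$ is continuous on $(0,\infty)$. Hence SE holds for every $\delta$, $\sigma$ and fixed $t$.*

Below, $c,C$ denote positive constants independent of $n$ and of the level index $k$. For vectors, $O_P$ and $o_P$ refer to the Euclidean norm.

### B. Examples

*1) Hidden Markov signal and SI.* Suppose the pairs $(X_i,\tilde X_i)$ have finite second moments and are emitted independently by a stationary irreducible Markov chain with $Q$ states. Two adjacent windows are independent given the state at their boundary. Conditioning on that state changes any mutual information by at most $\log Q$. Hence $I_{a+b}\ge I_a+I_b-3\log Q$, so $J_n\le3\log Q$. By Theorem II.2(c), SE always holds for the exact forward–backward denoiser.

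*2) Parity-check SI.* Let $X_i=(-1)^{B_i}$ be i.i.d. uniform signs. Let $\omega_i$ be i.i.d. labels in a standard Borel space, independent of $X$.

A *rule* consists of a length $\ell$, measurable label sets $C_1,\dots,C_\ell$, and $h\in\{0,1\}^\ell$. It *fires* on $[i+1,i+\ell]$ if $\omega_{i+j}\in C_j$ for every $j$. It then discloses the check $\sum_jh_jB_{i+j}\bmod 2$. The next lemma shows that checks of unbounded range can be carried by 1-dependent SI.

**Lemma II.3.** *For any countable family of rules there is SI $\tilde X_i\in[0,1]$ such that $(X,\tilde X)$ is stationary and 1-dependent, and $\tilde X_i$ determines $\omega_i$. Given $\tilde x$, the vector $x$ is uniform on the sign vectors satisfying the checks that fire inside $[1,n]$.*

*Proof.* For each rule and position $i$, draw fresh uniform bits $K_1,\dots,K_{\ell-1}$, attach $K_j$ to site $i+j$, and put $K_0=K_\ell=0$. Site $i+j$ publishes the share $h_jB_{i+j}+K_{j-1}+K_j\bmod2$ if $\omega_{i+j}\in C_j$. Encode each site's label and its countably many shares as one number in $[0,1]$.

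Each pair $(X_i,\tilde X_i)$ is a fixed function of i.i.d. variables at sites $i-1$ and $i$, which gives stationarity and 1-dependence. Given $(X,\omega)$, the $\ell$ shares are uniform subject to their sum being the check, independently across rules and positions. Any proper subset of them is uniform. So the window reveals exactly the checks whose shares are all published inside it. ∎

Random checks can remove most of the posterior entropy while barely changing the MMSE.

**Lemma II.4.** *Let $x$ be uniform on $\{\pm1\}^\nu$. Let $H$ be its entropy given an observation at SNR $\gamma$ and a fixed set of checks. Add $d$ independent uniformly random checks, where $S:=H-d\log2>0$. On average over the new checks:*

*(i) the remaining entropy is at most $S+2\sqrt{\gamma\nu}+\log2$;*

*(ii) the total MMSE falls by at most $\nu\big(8e^{-S^2/(32\gamma\nu)}+4e^{-S/4}\big)$.*

*Proof.* Let $\pi$ be the old posterior, and put
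$$\mathcal Z=\frac1{\pi(x)}=\sum_{x'}\exp\Big(-\frac\gamma2\|x'-x\|^2+\sqrt\gamma\,\langle Z,x'-x\rangle\Big),$$
where $x'$ ranges over vectors satisfying the old checks. By linearity of the checks and symmetry of $Z$, the law of $\mathcal Z$ does not depend on $x$. Also $\log\mathcal Z$ has mean $H$ and is $2\sqrt{\gamma\nu}$-Lipschitz in $Z$.

Each $x'\ne x$ survives the new checks with probability $2^{-d}$. By Jensen's inequality, the remaining entropy is at most $\mathbb E\log(1+2^{-d}\mathcal Z)$. Since $\operatorname{Var}\log\mathcal Z\le4\gamma\nu$, (i) follows.

For (ii), let $\Phi$ be the new check map and $f(x')=x_i'-\pi[x_i']$. The expected absolute change in the $i$th posterior mean is
$$\mathbb E\sum_s\Big|\sum_{x'}\pi(x')f(x')\big(\mathbf 1\{\Phi x'=s\}-2^{-d}\big)\Big|.$$
Atoms with $\pi(x')>2^{-d}e^{-S/2}$ contribute at most $4\,\mathbb P(\log\mathcal Z<H-S/2)\le4e^{-S^2/(32\gamma\nu)}$.

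Distinct vectors collide under $\Phi$ with probability $2^{-d}$. By Cauchy–Schwarz, the other atoms contribute at most $\mathbb E(4\cdot2^d\sum\pi(x')^2)^{1/2}\le2e^{-S/4}$, where the sum runs over those atoms.

The fall in MMSE equals the expected squared change, and the change is at most $2$. Summing over $i$ gives (ii). ∎

## III. Proof of Theorem II.1

We make $M$ jump exactly at $\gamma_1$. We also make the quality of the SI fluctuate enough to carry AMP-SI across the jump.

### A. Step 1: The source

Fix a small $p\in(0,\varepsilon/5)$ and put
$$\gamma_*=\big[\sigma^2+(1-p/2)e(\gamma_0)/\delta\big]^{-1}>\gamma_0,\qquad \varepsilon'=p\,e(\gamma_*)/4 .$$
Each label has three independent parts:

- a type, which is *plain* with probability $p$ and *coded* otherwise;
- a height, with $\mathbb P(\text{height}\ge k)=2^{-k}$ for $k\ge0$;
- a sequence of independent coins.

**Coded sites.** A *level-$k$ block* is an interval $(a,b]$ between consecutive sites of height at least $k$. For $k\ge1$ it is a union of level-$(k-1)$ blocks, its children. Level-0 blocks have no checks. For a block of level $k\ge1$ and length $\ell$, with $\nu$ coded sites, put
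$$T=\Lambda\sqrt{(\ell+2^k)\log(k+1)},$$
where $\Lambda$ is a large constant.

Let $H$ be the entropy of the block's coded entries at SNR $\gamma_*$, given the checks of its descendants. If $H\le T$, add nothing. Otherwise add $d=\lfloor(H-T)/\log2\rfloor$ checks on these entries. Choose them so that Lemma II.4(i) at $\gamma_*$, and Lemma II.4(ii) at both $\gamma_*$ and $\gamma_0$, hold up to a factor $4$. Such a choice exists by Markov's inequality.

The choice depends only on $k$, the types and the interior heights. These checks therefore come from countably many rules, firing on $[a,b]$.

Since $S\ge T$ at both SNRs, level $k$ lowers the block's MMSE per coded site by at most
$$32(k+1)^{-\Lambda^2/(32\gamma_*)}+16(k+1)^{-\Lambda/4}.$$
Choose $\Lambda$ so that these bounds sum to at most $\varepsilon'$. The coded entries of every block of level $k\geq1$, given its own checks and those of its descendants, then have three properties.

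- **(P1)** Their total MMSE is at least $\nu(e(\gamma)-\varepsilon')$ for $\gamma\in\{\gamma_0,\gamma_*\}$.
- **(P2)** Their entropy at $\gamma_*$ is at most $CT$.
- **(P3)** The block's own checks lower their total MMSE at $\gamma_0$ by at most $C\ell\exp(-c\sqrt{\ell+2^k})$.

To see (P3), apply (P1) to the children. By the I-MMSE identity, the entropy at $\gamma_0$ before the new checks is at least $H+c\nu$. Thus $S\ge T+c\nu$ at $\gamma_0$, so $S^2/\nu\ge4cT$ in Lemma II.4(ii).

**Plain sites.** Using the coins at its first site, *open* each interval of length $\ell$ independently with probability $1-\exp(-q\ell^{-8/3})$. An open interval discloses each of its plain entries, through rules that fire on the whole interval. As $q$ varies, the probability $\theta$ that a site lies in no open interval takes every value in $(0,1)$.

Apply Lemma II.3 to all these rules. The blocks containing a given site increase to $\mathbb Z$. By (P1) and martingale convergence, for $\gamma\in\{\gamma_0,\gamma_*\}$,
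$$M(\gamma)=M^{\rm cod}(\gamma)+p\theta e(\gamma),\qquad (1-p)(e(\gamma)-\varepsilon')\le M^{\rm cod}(\gamma)\le(1-p)e(\gamma).$$
The coded contribution $M^{\rm cod}$ does not depend on $q$. We can therefore choose $q$ so that $M(\gamma_0)=(1-p/2)e(\gamma_0)$. Then $\gamma_1=\gamma_*$, and for small $p$,
$$\delta(\lambda_2^2-\sigma^2)=M(\gamma_*)\ge E_2-\varepsilon.$$

### B. Step 2: Its excess information

Cut $\mathbb Z$ into windows of length $n$. Let $K_n$ be the expected number, per window, of checks whose firing interval crosses a cut.

Level-$k$ blocks start at density $2^{-k}$. Such a block has geometric length with mean $2^k$, and a geometric number $N$ of children with mean $2$. By (P2), $d\le CNT$, so $\mathbb Ed^2\le C2^k\log(k+1)$. A block or open interval of length $\ell$ crosses a cut for at most $\min(\ell,n)$ of the $n$ starting positions. Hence
$$K_n\le C\sum_{k\ge1}2^{-k/2}\sqrt{\log(k+1)}\,\min(2^k,n)+C\sum_{\ell\ge1}\ell^{-5/3}\min(\ell,n)=O\big(\sqrt{n\log\log n}\big).$$

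Each check changes a conditional entropy or mutual information by at most $\log2$. Thus $I_{jn}\ge jI_n-jK_n\log2$. Letting $j\to\infty$ gives $J_n(\gamma)\le K_n\log2$ for every $\gamma$.

By (P2), the entropy rate of the coded entries at $\gamma_1$ is at most $C2^{-k/2}\sqrt{\log(k+1)}$ for every $k\ge1$, and so is zero. The same cutting argument gives
$$H(x^{\rm cod}\mid x+\lambda_1Z,\tilde x)=O\big(\sqrt{n\log\log n}\big).\tag{3}$$

### C. Step 3: A representation of the iterates

This step uses only (A1)–(A3) and is reused in Section IV. It is the Gaussian conditioning argument of [5], in the Gram–Schmidt form of [16], [8].

Put $q^t=x^t-x$. Apply Gram–Schmidt to $q^0,q^1,\dots$ and to $r^0,r^1,\dots$, taking any new orthogonal unit vector when a remainder vanishes. This gives orthonormal families $(u_j)$ and $(v_j)$ with
$$q^t=\sqrt m\sum_{j\le t}\alpha_{tj}u_j,\qquad r^t=\sqrt m\sum_{j\le t}\beta_{tj}v_j,\qquad\beta_{tt}\ge0 .$$
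Let $P_t$ and $Q_t$ project onto the orthogonal complements of $u_0,\dots,u_t$ and $v_0,\dots,v_t$, with $Q_{-1}=I$.

Condition on the source and $w$, and reveal $Au_0,A^Tv_0,Au_1,\dots$ in order. The unexplored part of $A$ remains independent Gaussian. On an enlarged probability space there are therefore standard Gaussian vectors $\xi_0,\zeta_0,\xi_1,\dots$, each independent of all that precedes it, with
$$\sqrt mAu_t=Q_{t-1}\xi_t+\sum_{j<t}\langle\zeta_j,u_t\rangle v_j,\qquad \sqrt mA^Tv_t=P_t\zeta_t+\sum_{j\le t}\langle\xi_j,v_t\rangle u_j .\tag{4}$$
In particular,
$$s^t=a_t+\beta_{tt}P_t\zeta_t,\tag{5}$$
where $a_t$, $\beta_{tt}$ and $P_t$ are determined before $\zeta_t$.

Put $\Delta_0=1$ and
$$\Delta_t=1+n^{-1/2}\max_{j<t}\big|\beta_{t-1,j}\operatorname{div}g_{t-1}(s^{t-1})-\langle\zeta_j,q^t\rangle\big| .$$

**Lemma III.1.** *Suppose $\|q^j\|$ and $\Delta_j$ are $O_P(\sqrt n)$ for all $j\le t$. Then*
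$$r^t=w-\sum_{j\le t}\alpha_{tj}\xi_j+O_P(\Delta_t),\qquad s^t=x+\sum_{j\le t}\beta_{tj}\zeta_j+O_P(\Delta_t),$$
$$\langle r^j,r^t\rangle=\|w\|^2+\langle q^j,q^t\rangle+O_P\big(\sqrt n(\Delta_j+\Delta_t)\big)\qquad(j\le t).$$

*Proof.* The products $\langle\xi_i,v_j\rangle$ for $j<i$, and $\langle\zeta_i,u_j\rangle$ for $j\le i$, are standard normal. So (4) gives
$$Aq^t=\sum_{j\le t}\alpha_{tj}\xi_j+m^{-1/2}\sum_{j<t}\langle\zeta_j,q^t\rangle v_j+O_P(1).$$
In $r^t$, the second sum cancels the divergence term up to $O_P(\Delta_t)$. This proves the first claim. The third follows from $\langle\xi_i,w\rangle=O_P(\sqrt n)$ and $\langle\xi_i,\xi_j\rangle=m\mathbf 1\{i=j\}+O_P(\sqrt n)$.

Similarly,
$$A^Tr^t=\sum_{j\le t}\beta_{tj}\zeta_j+m^{-1/2}\sum_{j\le t}\langle\xi_j,r^t\rangle u_j+O_P(1).$$
By the first claim, the second sum is $-q^t+O_P(\Delta_t)$. Since $s^t=x+q^t+A^Tr^t$, the second claim follows. ∎

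### D. Step 4: The first iteration

Let $U$ count the plain sites of $[1,n]$ that are not disclosed in that window, and put $L=n^{3/5}$. We claim that
$$U-\mathbb EU=O_P(L),\qquad \liminf_n\mathbb P(U\le\mathbb EU-L)>0.\tag{6}$$

Let $U'$ be the same count using only open intervals of length at most $L$. A first-moment bound and the Efron–Stein inequality give
$$\mathbb E(U'-U)\le Cn\sum_{\ell>L}\ell^{-5/3}\le CL,\qquad\operatorname{Var}U'\le Cn\sum_{\ell\le L}\ell^{-2/3}\le CL^2 .$$
This proves the first claim.

For fixed $K>1$, the window contains an open interval with length in $[KL,2KL]$ with probability bounded below. This event is independent of the types and the short intervals. In the first such interval, the number of sites counted by $U'$ has mean at least $p\theta KL$ and variance $O(L^{4/3})$. All these sites are disclosed. Taking $K$ large and applying Chebyshev's inequality proves the second claim.

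Next, for an input $a$, consider the four statistics
$$\|g_0(a)-x\|^2,\quad\langle x,x-g_0(a)\rangle,\quad\langle a-x,g_0(a)-x\rangle,\quad\lambda_0^2\operatorname{div}g_0(a)=\sum_i\big(1-g_0(a)_i^2\big).\tag{7}$$
First take $a=x+\lambda_0Z$. Given the labels, the $i$th term of each statistic has mean equal to the MMSE at site $i$, by orthogonality and Gaussian integration by parts.

By (P3), dropping the checks of all blocks longer than $n^{1/10}$ changes $g_0(a)$ by $o(1)$ in mean squared norm. After this change, the coded terms have bounded variance and dependence range $O(n^{1/10})$. Their sum therefore fluctuates by $O_P(n^{0.55})$. The plain terms are independent given the labels, and sum to $e(\gamma_0)U+O_P(\sqrt n)$.

The window's boundary affects $O(n^{1/10})$ of the truncated coded terms. In expectation it affects at most $C\sum_\ell\ell^{-5/3}\min(\ell,n)=O(n^{1/3})$ plain terms. Hence
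$$M_n(\gamma_0)=M(\gamma_0)+O(n^{-2/3}),\qquad\lambda_{1,n}=\lambda_1+O(n^{-2/3}),\tag{8}$$
and each statistic in (7) equals
$$nM(\gamma_0)+e(\gamma_0)(U-\mathbb EU)+O_P(n^{0.55}).\tag{9}$$

The same holds for $a=s^0$. Given $(x,\tilde x,y)$, and with $\rho^2=\sigma^2+n/m$,
$$s^0=A^Ty\sim\mathcal N\Big(\frac{\|y\|^2}{m\rho^2}\,x,\ \frac{\|y\|^2}m\Big(I-\frac{xx^T}{m\rho^2}\Big)\Big).$$
Here $y$ is independent of $(x,\tilde x)$, and $\|y\|^2/m=\lambda_0^2+O_P(n^{-1/2})$. So this law has relative entropy $O_P(1)$ with respect to $\mathcal N(x,\lambda_0^2I)$. The inequality $P(E)\log(1/Q(E))\le D(P\|Q)+\log2$ transfers (9) to $a=s^0$.

Now $\beta_{00}=\lambda_0+O_P(n^{-1/2})$ and $s^0-x=\lambda_0\zeta_0+O_P(1)$. Thus (9) gives $\Delta_1=O_P(n^{0.05})$. Put
$$\tau^2=\lambda_1^2+e(\gamma_0)(U-\mathbb EU)/m .$$
By Lemma III.1, both $\langle r^0,r^1\rangle/m$ and $\|r^1\|^2/m$ equal $\tau^2+O_P(n^{-0.45})$. Since $\tau\to\lambda_1<\lambda_0$ in probability, we can solve for $\beta_{10}$ and $\beta_{11}$ to get
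$$s^1=x+\tau Z+O_P(n^{0.05}),\qquad Z=\frac\tau{\lambda_0}\zeta_0+\sqrt{1-\frac{\tau^2}{\lambda_0^2}}\,\zeta_1.\tag{10}$$
On the negligible event $\tau^2\notin(0,\lambda_0^2)$, take $Z=\zeta_1$. Since $\tau$ depends only on the labels, $Z$ is standard Gaussian and independent of the source.

### E. Step 5: The second iteration

By (6), there is $c>0$ such that the event $\mathcal E=\{\tau\le\lambda_1-cn^{-2/5}\}$ has probability bounded below for large $n$. The posterior factors between coded and plain sites, so restrict all vectors to the $\nu$ coded sites.

Let $\pi$ be the posterior given $\tilde x$ and $Y=x+\lambda_1Z$. By (3), $\log(1/\pi(x))=O_P(n^{0.55})$. Let $\hat\pi$ be the posterior used by $g_1(s^1)$. By (8) and (10), uniformly in $x'$,
$$\hat\pi(x')\le\frac{\hat\pi(x')}{\hat\pi(x)}\le\pi(x')\exp\Big(-\gamma_1(\lambda_1-\tau)\langle Z,x'-x\rangle+O_P(n^{0.55})\Big).\tag{11}$$

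Fix $\eta>0$ and split the vectors with $\|x'-x\|^2\ge\eta n$ into two classes.

- If $\lambda_1\langle Z,x'-x\rangle\ge\eta n/4$, then on $\mathcal E$ the exponent in (11) is at most $-c\eta n^{0.6}+O_P(n^{0.55})$.
- Otherwise $\|Y-x'\|^2\ge\|Y-x\|^2+\eta n/2$, which exceeds $\nu\lambda_1^2+\eta n/4$ with probability tending to one. For a posterior sample $x'$, the vector $Y-x'$ has the law of $\lambda_1Z$. By Markov's inequality, this class has exponentially small $\pi$-mass with probability tending to one. The exponent in (11) is $o_P(n)$.

On $\mathcal E$, both classes therefore have $\hat\pi$-mass $o_P(1)$. Since $\eta$ is arbitrary, the coded sites contribute $o_P(n)$ to $\|x^2-x\|^2$. The plain sites contribute at most $4pn+o_P(n)$, and $4p<\varepsilon$. ∎

## IV. Proof of Theorem II.2

Write $\approx$ for equality up to $o_P(n)$ between scalars, and up to $o_P(\sqrt n)$ between vectors.

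### A. Step 1: Stability of the exact denoiser

Let $Y=X+\lambda Z$ on all of $\mathbb Z$, with $\gamma=\lambda^{-2}$, and put $G_i=\mathbb E[X_i\mid Y,\tilde X]$. Restrict these sequences to $[1,n]$. Orthogonality and the ergodic theorem give
$$\langle x,G\rangle\approx\|G\|^2,\qquad\|x\|^2-\|G\|^2\approx\lambda\langle Z,G\rangle\approx nM(\gamma).\tag{12}$$
Let $\pi$ be the posterior of $x$ given only $\tilde x$ and $Y_1,\dots,Y_n$. Its mean $\bar x$ satisfies $\mathbb E\|\bar x-G\|^2=n(M_n(\gamma)-M(\gamma))=o(n)$.

The following lemma takes the place of the Lipschitz assumption.

**Lemma IV.1.** *Let $a\approx Y$ and $\lambda_{(n)}\to\lambda$. Let $\hat\pi$ be the posterior at input $a$ and noise level $\lambda_{(n)}$, with mean $\hat x$ and total variance $V$.*

*(i) $\|\hat x-G\|^2+V\approx nM(\gamma)$.*

*(ii) Suppose also that:*

- *$M$ is continuous at $\gamma$;*
- *$a=a_0+\beta P\zeta$, where $P$ is an orthogonal projection and $\zeta$ is standard Gaussian, independent of $(x,\tilde x,a_0,\beta,P)$;*
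- *$\zeta=\kappa Z+\sqrt{1-\kappa^2}N$ for a constant $\kappa\in(0,1]$, where $N$ is standard Gaussian and independent of the source and $Z$;*
- *$\beta\to\kappa\lambda$ in probability.*

*Then $\hat x\approx G$ and $V\approx nM(\gamma)$.*

*Proof.* Put $K=\mathbb EX_0^2+1$. The event $\Omega=\{\mathbb P(\|x\|^2\le Kn\mid\tilde x)\ge1/2\}$ has probability tending to one. On $\Omega$, Bayes' formula gives, for every $a$ and $v\ge0$,
$$\hat\pi\Big(\|x'-a\|^2\ge(\|a\|+\sqrt{Kn})^2+v\Big)\le2e^{-v/(2\lambda_{(n)}^2)}.\tag{13}$$
The analogous bound holds for $\pi$. So for a large constant $R$, both measures have $o_P(1)$ mass and second moment outside $\mathcal B=\{\|x'\|^2\le Rn\}$. On $\mathcal B$, their log-likelihoods differ uniformly by $o_P(n)$. Hence $\hat\pi\le e^{o_P(n)}\pi$ there.

Call a random set $B\subset\mathcal B$ *thin* if
$$\lim_{c\downarrow0}\limsup_n\mathbb P(\pi(B)>e^{-cn})=0.$$
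A thin set has $\hat\pi$-mass $o_P(1)$.

Approximate $G_0$ in $L^2$ by a smooth, compactly supported function of finitely many entries of $(Y,\tilde X)$. Let $h(Y)\in\mathbb R^n$ apply it in a sliding window, with zeros near the ends. Let $N$ be any standard Gaussian vector independent of the source and $Z$. Consider
$$\|Y-x'\|^2-n\lambda^2,\quad\langle Y-x',x'\rangle,\quad\langle Y-x',N\rangle,\quad\langle Y-x',h(Y)\rangle-\lambda^2\operatorname{div}h(Y).\tag{14}$$

Take $x'=x$. The probability that $x\in\mathcal B$ and one of these exceeds $\eta n$ in absolute value is exponentially small. For the last expression, condition on the source: its terms are finitely dependent, uniformly sub-Gaussian, and centered by Stein's identity [17].

Replacing $x$ by a sample $x'\sim\pi$ preserves the joint law with $(\tilde x,Y,N)$ on the window. By Markov's inequality, the corresponding sets of $x'$ are thin. So all four expressions have $\hat\pi$-average $o_P(n)$.

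Use $\|Y\|^2\approx\|x\|^2+n\lambda^2$ in the first two averages. Compare the fourth with its value at $x$, and then let $h$ approach $G$. We obtain
$$\|\hat x\|^2+V\approx\langle Y,\hat x\rangle\approx\|x\|^2,\qquad\langle N,\hat x\rangle\approx0,\qquad\langle\hat x,G\rangle\approx\|G\|^2.\tag{15}$$
Together with (12), this proves (i). It also gives
$$V-\lambda\langle Z,\hat x\rangle\approx\langle x-G,\hat x\rangle-\|\hat x-G\|^2.\tag{16}$$

For (ii), we first show that $B=\{x'\in\mathcal B:\langle x-\bar x,x'\rangle\ge\eta n\}$ is thin. Draw $\lceil e^{2cn}\rceil$ independent samples from $\pi$. List $\bar x$, together with $\bar x+(\eta/R)x'$ for each sample $x'\in\mathcal B$. If $\pi(B)>e^{-cn}$, then with probability $1-o(1)$ some listed vector improves on the squared error of $\bar x$ by at least $\eta^2n/R$.

Select the listed vector nearest to an additional observation at SNR $b$. By the Gaussian maximal inequality, selection costs at most $Cn\sqrt{c/b}+o(n)$ in expected squared error. The two observations together are equivalent to one at SNR $\gamma+b$. Therefore
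$$M(\gamma+b)\le M(\gamma)-\frac{\eta^2}R\limsup_n\mathbb P(\pi(B)>e^{-cn})+C\sqrt{c/b}.$$
Let $c\downarrow0$ and then $b\downarrow0$. Continuity of $M$ shows that $B$ is thin. Since $\eta$ is arbitrary, $\langle x-G,\hat x\rangle\le o_P(n)$.

Put $F=V-(\lambda_{(n)}^2/\beta)\langle\zeta,\hat x\rangle$. By (15) and (16),
$$F\le-\|\hat x-G\|^2+o_P(n).\tag{17}$$
Restrict to $\Omega\cap\{\|a_0\|^2\le Cn,\ |\beta-\kappa\lambda|\le\kappa\lambda/2\}$. This event is independent of $\zeta$, and its probability tends to one for large $C$. On it, (13) gives $|F|\le C(n+\|\zeta\|^2)$, so $F/n$ is uniformly integrable.

Integration by parts in $\zeta$ gives
$$\mathbb E_\zeta F=\mathbb E_\zeta\operatorname{tr}\big(\operatorname{Cov}(\hat\pi)(I-P)\big)\ge0.$$
By (17), the positive part of $F/n$ tends to zero in mean on this event. Hence so does its negative part, and (17) forces $\hat x\approx G$. Part (i) then gives $V\approx nM(\gamma)$. ∎

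### B. Step 2: Parts (a) and (b)

Linearly combining an estimate with an independent observation gives $M(\gamma+b)\le M(\gamma)/(1+bM(\gamma))$. Likewise $M(\gamma_0)<\mathbb EX_0^2$ unless $X_0=0$. So $\lambda_t$ decreases strictly unless it has reached $\sigma$, after which it is constant and $M(\gamma_t)=0$.

We prove by induction that, for all $j\le t$,
$$\Delta_t=o_P(\sqrt n),\qquad\langle q^j,q^t\rangle/m\to\lambda_t^2-\sigma^2.\tag{18}$$
For $t=0$, this is the ergodic theorem.

Assume (18) through time $t$. By Lemma III.1, $\langle r^i,r^j\rangle/m\to\lambda^2_{\max(i,j)}$ for $i,j\le t$. This matrix is positive definite while the $\lambda_j$ decrease strictly. Once $\lambda_j=\sigma$, all later residuals are $\approx r^j$. In either case, each $\beta_{ij}$ converges to a constant $\bar\beta_{ij}$. Moreover $\bar\beta_{tt}>0$ whenever $M(\gamma_t)>0$. Thus
$$s^t\approx Y^t:=x+\lambda_tZ^t,\qquad Z^t=\lambda_t^{-1}\sum_{j\le t}\bar\beta_{tj}\zeta_j\sim\mathcal N(0,I).$$

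The limit for $\psi$ now follows from the ergodic theorem. The limit for $\phi$ follows from Lemma III.1 and the law of large numbers, which is uniform over bounded coefficients $\alpha_{tj}$ because $\phi$ is PL(2). So (18) implies SE at iteration $t$.

Now suppose $M$ is continuous at $\gamma_t$. Extend the $\zeta_j$ to i.i.d. sequences on $\mathbb Z$, and let $G^t$ be the conditional mean associated with $Y^t$. If $M(\gamma_t)>0$, apply Lemma IV.1(ii), using (5) and $\kappa=\bar\beta_{tt}/\lambda_t$. If $M(\gamma_t)=0$, apply part (i). Either way,
$$x^{t+1}\approx G^t,\qquad\operatorname{div}g_t(s^t)\approx n\gamma_tM(\gamma_t).$$

Split $\zeta_j$ into a multiple of $Z^t$ and an independent part. Then (12) gives $\langle\zeta_j,q^{t+1}\rangle\approx\bar\beta_{tj}n\gamma_tM(\gamma_t)$. Hence $\Delta_{t+1}=o_P(\sqrt n)$.

For $j\le t$, the process $Y^j$ is $Y^t$ plus independent noise. Orthogonality and the ergodic theorem therefore give $\langle q^j,q^{t+1}\rangle\approx nM(\gamma_t)$ for all $j\le t+1$. This completes the induction and proves (a).

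Each $\lambda_t$ is strictly increasing in $\sigma$, and the monotone function $M$ has only countably many discontinuities. This proves (b).

### C. Step 3: Part (c)

Suppose that $M(\gamma+)<D<M(\gamma)$ for some $\gamma>0$ and $D$. We derive a contradiction on the disjoint windows $(n,2n]$, where $n=2^k$ and $k$ is large.

By hypothesis, we can choose $\eta=\eta_k\ge n^{-1/2}$ with
$$J_n(\gamma+1)=o(n\eta),\qquad n\eta^2=o(\log k).$$
Then (2) and monotonicity give
$$M_n(\gamma+\eta)\le M(\gamma+)+\frac{2J_n(\gamma+1)}{n\eta}=M(\gamma+)+o(1).\tag{19}$$

On the $k$th window, realize the observation $Y$ at SNR $\gamma$ as the sufficient statistic of two observations with independent noises: $Y'$ at SNR $\gamma-\eta$, and $Y''$ at SNR $\eta$. Apply the window's denoiser for SNR $\gamma+\eta$ to $Y'$. Project the result onto the ball of radius $\sqrt{Kn}$, with $K=\mathbb EX_0^2+1$, and call it $z_k$. With vectors restricted to this window, put
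$$\mathcal E_k=\{\|x-z_k\|^2\le Dn\}.$$

*Almost surely, only finitely many $\mathcal E_k$ occur.* The conditional mean of $\langle x,z_k\rangle$ given all observations and SI is $\langle G,z_k\rangle$. Hence
$$\mathbb E\langle x-G,z_k\rangle^2\le\mathbb E\langle x-Y'',z_k\rangle^2\le Kn/\eta\le Kn^{3/2}.$$
By Borel–Cantelli, $\langle x-G,z_k\rangle=o(n)$ almost surely. The pointwise ergodic theorem then gives
$$\|x-z_k\|^2\ge\|x\|^2-\|G\|^2-o(n)=nM(\gamma)-o(n),$$
which exceeds $Dn$ for large $k$.

*With positive probability, infinitely many $\mathcal E_k$ occur.* If $Y'$ had SNR $\gamma+\eta$, then (19) and Markov's inequality would give $\mathbb P(\mathcal E_k)\ge2c$ for some $c>0$ and all large $k$. The projection does no harm here, since $\|x\|^2\le Kn$ with probability tending to one. So there is a source event $\mathcal A_k$, of probability at least $c$, on which this hypothetical conditional probability is at least $c$.

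Given the source, the likelihood ratio of SNR $\gamma+\eta$ to SNR $\gamma-\eta$ has second moment $\exp(O(n\eta^2))=k^{o(1)}$. By Cauchy–Schwarz, under the actual law and for large $k$,
$$\mathbb P(\mathcal E_k\mid X,\tilde X)\ge c^2k^{-1/2}\quad\text{on }\mathcal A_k .$$
By the reverse Fatou lemma, the indices at which $\mathcal A_k$ occurs have positive upper density with positive probability. On that event, these conditional probabilities have infinite sum. The events $\mathcal E_k$ are independent given the source, so the second Borel–Cantelli lemma proves the claim.

The two claims contradict each other. Thus $M$ is right-continuous, hence continuous, and (c) follows from (a). ∎
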